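# Maximal monotone operators destabilize non-convex sweeping processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lyapunov stability of a planar sweeping process whose set undergoes a Brownian translation and carries with it a maximal monotone operator $A$ with full domain. The sets are compact, connected and smooth, with non-degenerate inflection points. When $A=0$ and the set has at most one hole, any two trajectories are known to approach each other exponentially fast. We construct a single set with one hole such that, for every $A\not\equiv0$, some similar copy of it gives an exponentially unstable process. Zero is therefore the only such operator that is stable on all sets of this class with at most one hole. The proof uses logarithmic Lyapunov functions, which give a stability and instability criterion for operators suitably close to a constant.

**Keywords:** Sweeping process; maximal monotone operator; prox-regular set; Lyapunov function; reflected Brownian motion

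## 1. Introduction

Moreau's sweeping process [1] describes a point that is pushed along by a moving set. Adly and Le [2] studied the variant
$$\dot x(t)\in-Ax(t)-N_{C(t)}(x(t)),\qquad x(0)\in C(0),\tag{1}$$
where $A$ is maximal monotone and $C(t)$ is prox-regular. They gave conditions for well-posedness, characterized Lyapunov pairs for a fixed set, and left open the Lyapunov analysis for a general moving set. Criteria for Lyapunov pairs of related time-dependent systems were obtained later [3,4]. These criteria test a given function, but they do not say which systems are stable.

If $C(t)$ is convex, the distance between two solutions of (1) never increases. Otherwise the constraint can separate solutions, while $A$ never does. It is therefore natural to ask whether a stable non-convex sweeping process remains stable when a monotone operator is added.

We study this question for a random motion. Let $C(t)=C-w(t)$, where $w=\sqrt2B$ and $B$ is a planar Brownian motion, and let the operator move with the set. In the variable $X=x+w$ the system reads
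$$dX\in-A(X)\,dt-N_C(X)\,dt+\sqrt2\,dB.\tag{2}$$
For constant $A$ this is exactly (1). In general it is the autonomous inclusion of [2, Section 4] with additive noise. Solutions are understood in the sense of Skorokhod [5,6]. Changing the intensity of the noise amounts to multiplying $A$ by a positive constant.

The case $A=0$ was studied in [7–9]. Burdzy, Chen and Jones [9] found a formula for the Lyapunov exponent. They proved exponential stability for every smooth planar set with non-degenerate inflection points and at most one hole. Convergence of trajectories is known to fail outside a ball in a large three-dimensional torus [10]. For unconstrained equations we refer to [11].

Our main result, Theorem 4.5, answers the question negatively for every non-zero maximal monotone operator with domain $\mathbb R^2$. There is one set $C_*$, with one hole, such that each of these operators makes (2) exponentially unstable on a similar copy of $C_*$. The operator may be constant, strongly monotone or multivalued.

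The proof has two parts. Theorem 3.4 shows that the sign of an explicit number $\Lambda_a(C)$, when it is not zero, decides stability for operators suitably close to the constant $a$. Its instability half is a version with drift of [9, Conjecture 2.2]. Theorem 4.4 then produces a set for which this number is negative.

The number $\Lambda_a$ is a weighted form of the one in [9]. The idea of lowering it with small holes is proposed in [9, Section 2], which also contains Virág's proof that an elliptic hole is neutral. Correcting the logarithm of the distance by a function of position and direction is classical for smooth flows [12]. The main new ingredients are a channel that is almost neutral under a constant force and a deformation of a thin ellipse that costs nothing to second order.

Section 2 collects notation and known facts. Section 3 proves the criterion, and Section 4 contains the construction and the main theorem. Some remarks close the paper in Section 5.

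## 2. Notations and preliminaries

The letters $c$ and $M$ denote positive constants, and $u\lesssim v$ means $u\le Mv$. We write $\mathbb B(x,s)$ for a closed disc and $\mathbb E_\zeta$ for conditional expectation at a stopping time $\zeta$.

Throughout, $C=\overline D$, where $D\subset\mathbb R^2$ is bounded, open and connected, with $C^\infty$ boundary. Such a set is prox-regular. On $\partial D$, let $n$ be the inward unit normal, $\tau$ a unit tangent and $\alpha\in\mathbb R/\pi\mathbb Z$ the direction of the tangent line. The curvature $\kappa$ is defined by $\tau'=\kappa n$ and $n'=-\kappa\tau$.

Fix a small $\ell_0>0$ and extend $n,\tau,\kappa$ to the $2\ell_0$-neighbourhood of $\partial D$, constantly along normals. Let $d$ be a smooth function on $C$ that equals the distance to $\partial D$ where this distance is at most $\ell_0$, and exceeds $\ell_0$ elsewhere. For $x\in\partial D$,
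$$d(x+z)=z\cdot n-\tfrac12\kappa\,(z\cdot\tau)^2+O(|z|^3).\tag{3}$$

**Definition 1:** The set $C$ is *admissible* if $|\kappa|+|\kappa'|>0$ on $\partial D$.

All operators $A$ below are maximal monotone with $\operatorname{dom}A=\mathbb R^2$. They are locally bounded and single-valued almost everywhere. We write $A^0$ for the selection of minimal norm and put $\operatorname{osc}(A;E)=\operatorname{diam}A(E)$.

**Lemma 2.1:** *(i) Let $p\in A(x)$ and $\bar p\ne p$. On the open sector with vertex $x$, axis $p-\bar p$ and half-angle $\pi/3$, all values of $A$ are at distance at least $|p-\bar p|/2$ from $\bar p$.*

*(ii) The operator $A$ has locally bounded variation, and with absolute constants*
$$|DA|(\mathbb B(x,s))\lesssim s\operatorname{osc}(A;\mathbb B(x,2s)),\qquad \operatorname{osc}(A;\mathbb B(x,s))\lesssim s^{-1}|DA|(\mathbb B(x,2s)).$$

**Proof:** Assertion (i) is immediate from monotonicity. The first estimate in (ii) is in [13, Section 5]. The second follows from (i), with $\bar p$ the mean of $A$ on $\mathbb B(x,2s)$, and Poincaré's inequality. $\square$

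A solution of (2) is a continuous adapted process in $C$ such that
$$dX=-A^0(X)\,dt+\sqrt2\,dB+n(X)\,dL^X,$$
where $L^X$ is non-decreasing and grows only when $X\in\partial D$. We let $X,Y$ be solutions with the same noise, starting at $x,y$, and put $Z=Y-X$. Monotonicity and prox-regularity give
$$d|Z|\le M|Z|\,(dL^X+dL^Y).\tag{4}$$
Weak existence follows from [5] and Girsanov's theorem. By (4), solutions are strong and unique, and $(X,Y)$ is strong Markov. The probability that a solution moves a given distance within time $t$ tends to zero with $t$, uniformly over starting points and over drifts with a given bound.

**Definition 2:** The pair $(A,C)$ is *exponentially stable* if, for all $x,y\in C$,
$$\limsup_{t\to\infty}t^{-1}\log|Z_t|<0\quad\text{a.s.}$$
It is *exponentially unstable* if there are $r_0,M>0$ such that $T=\inf\{t:|Z_t|\ge r_0\}$ satisfies
$$\mathbb ET\le M\big(1+\big|\log|x-y|\big|\big)\qquad\text{for all }x\ne y.$$

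**Proposition 2.2:** *If $(A,C)$ is exponentially unstable and $x\neq y$, then*
$$\limsup_{t\to\infty}|Z_t|\ge\frac{r_0}2\ \text{ a.s.},\qquad \liminf_{t\to\infty}\frac1t\int_0^t\mathbb P\Big(|Z_s|\ge \frac{r_0}2\Big)ds>0.$$

**Proof:** After time $T$, consider the successive descents of $|Z|$ to $r_0/2$ and ascents to $r_0$. Each ascent has bounded conditional mean duration. For some $t_1>0$, each descent lasts at least $t_1$ with conditional probability at least $1/2$. This gives the first assertion.

Let $N_t$ count the descents begun before $t$, and let $S_t$ be the time spent above $r_0/2$. Then
$$t\le\mathbb ET+\mathbb ES_t+M\,\mathbb EN_t,\qquad \tfrac12t_1\mathbb EN_t\le\mathbb ES_t+t_1,$$
which gives the second assertion. $\square$

For $a\in\mathbb R^2$ put $\rho(x)=e^{-a\cdot x}$ and $\mathcal L=\Delta-a\cdot\nabla=\rho^{-1}\operatorname{div}(\rho\nabla\,\cdot)$. Let $P(x,y)$ be the Poisson kernel of $\mathcal L$ in $D$. For distinct $x,y\in\partial D$ set
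$$H(x,y)=\rho(x)\,\partial_{n(x)}P(x,y).$$
This kernel is symmetric and positive, and $H(x,y)\lesssim|x-y|^{-2}$. If $u$ is smooth on $C$ and $\mathcal Lu=0$, the classical formulas
$$\rho(x)\partial_nu(x)=\int_{\partial D}(u(y)-u(x))H(x,y)\,dy,\qquad \frac12\iint(u(x)-u(y))^2H=\int_D\rho|\nabla u|^2\tag{5}$$
hold, the first as a principal value. For an arbitrary smooth $u$, the second holds with $\le$.

**Definition 3:** With $g(\psi)=-\log|\cos\psi|$, let
$$\Lambda_a(C)=\int_{\partial D}\kappa\rho+\iint_{\partial D\times\partial D}g(\alpha(x)-\alpha(y))H(x,y)\,dx\,dy.$$

For admissible $C$, the set where $|\cos(\alpha-\psi)|\le s$ has length $\lesssim\sqrt s$, uniformly in $\psi$. Hence the integral in $y$ is bounded uniformly in $x$.

Finally we recall Khasminskii's lemma. Suppose that, from every stopping time, a continuous increasing adapted process has conditional expected remaining increase at most $b$. Then its total increase has $k$-th moment at most $k!\,b^k$.

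## 3. Lyapunov functions and a stability criterion

Let $0<\eta\le1$. In this section, constants depend only on $C$ and $a$ unless stated otherwise.

**Assumption 1:** $C$ is admissible and $A$ is maximal monotone with $\operatorname{dom}A=\mathbb R^2$.

**Assumption 2:** $A(x)\subset\mathbb B(a,\eta)$ whenever $\operatorname{dist}(x,C)\le20\operatorname{diam}C$.

**Assumption 3:** $\operatorname{osc}(A;\mathbb B(p,s))\le\eta s$ for every zero $p\in\partial D$ of $\kappa$ and all $0<s\le1$.

Let $T_0$ be the first zero of $Z$. The action of the operator on $Z$ is measured by
$$J_t=\int_0^{t\wedge T_0}\frac{|A^0(Y_s)-A^0(X_s)|}{|Z_s|}\,ds .$$

**Lemma 3.1:** *Let Assumptions 1 and 2 hold. Let $\zeta$ be a stopping time, and let $p\in C$ and $\varrho\le\operatorname{diam}C$ be known at time $\zeta$. If $\zeta'\in[\zeta,\zeta+\varrho^2]$ is a stopping time and $X,Y\in\mathbb B(p,\varrho)$ on $[\zeta,\zeta']$, then*
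$$\mathbb E_\zeta[J_{\zeta'}-J_\zeta]\lesssim\varrho\operatorname{osc}(A;\mathbb B(p,20\varrho)).$$

**Proof:** Denote the oscillation by $o$, and let $m$ be the restriction of $|DA|$ to $\mathbb B(p,7\varrho)$. For $u$ within $\ell_0$ of $\partial D$, let $u^*$ be its mirror image across $\partial D$. Put $u^*=u$ otherwise. Let $\bar m$ be the sum of $m$ and its image under $u\mapsto u^*$.

By Lemma 2.1, $\bar m$ has total mass $\lesssim o\varrho$ and gives mass $\lesssim os$ to every disc of radius $s$. Set
$$\chi(x,r)=\int\log(|x-u|^2+r^2)\,\bar m(du),\qquad x\in\mathbb B(p,\varrho),\quad 0<r\le2\varrho .$$
The mass bounds give $\operatorname{osc}\chi\lesssim o\varrho$ and $|\partial_r\chi|\lesssim o$. Also $|\nabla_x\chi|\le2\int|x-u|^{-1}\bar m(du)$.

For $x\in\partial D$, the distances $|x-u|$ and $|x-u^*|$ are comparable, and
$$|n(x)\cdot(2x-u-u^*)|\lesssim|x-u|^2,\qquad \big||x-u^*|^2-|x-u|^2\big|\lesssim|x-u|^3 .$$
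Pairing $u$ with $u^*$ therefore gives $|\partial_n\chi|\lesssim o\varrho$. Finally, for $r=|y-x|$, Lemma 2.1 gives
$$\Delta_x\chi=\int\frac{4r^2\,\bar m(du)}{(|x-u|^2+r^2)^2}\gtrsim\frac{m(\mathbb B(x,3r))}{r^2}\gtrsim\frac{|A^0(y)-A^0(x)|}{r}.$$

Itô's formula for $d(X)$ and $d(Y)$ shows that the increments of $L^X$ and $L^Y$ have conditional means $\lesssim\varrho$. Applied to a regularization of $|X-u|$, it then gives $\mathbb E_\zeta\int_\zeta^{\zeta'}|X-u|^{-1}dt\lesssim1$.

Now apply Itô's formula to $\chi(X,|Z|)$, stopped when $|Z|$ reaches a small level. The preceding bounds give the assertion when this level tends to zero. $\square$

Taking $\varrho=\operatorname{diam}C$ and summing over time intervals, we obtain for arbitrary stopping times $\zeta\le\zeta'$
$$\mathbb E_\zeta[J_{\zeta'}-J_\zeta]\lesssim\eta\,(1+\mathbb E_\zeta[\zeta'-\zeta]).\tag{6}$$
Suppose that Assumption 3 also holds and $p\in\partial D$. Since the zeros of $\kappa$ are simple, the estimate of Lemma 3.1 becomes
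$$\mathbb E_\zeta[J_{\zeta'}-J_\zeta]\lesssim\eta\,\omega(p,\varrho),\qquad \omega(p,\varrho):=\varrho\,(|\kappa(p)|+\varrho).\tag{7}$$

A *contact* is a time at which $X$ or $Y$ lies on $\partial D$. When $X$ is near $\partial D$, we put $q=|Z\cdot\tau(X)|/|Z|$.

**Lemma 3.2:** *Let Assumptions 1 and 2 hold. In each of the following cases there are a function $U(x,y)$ and a constant $M_0$ such that, for small enough $r_0$ and $\eta$, the stated inequality holds while $0<|Z|\le r_0$. Here $N$ is a martingale with $d\langle N\rangle\le M_0\,dt$.*

*(i) If $\Lambda_a(C)>0$, then $U-\log|y-x|$ is bounded and, for some $c_0>0$,*
$$dU(X,Y)\le-c_0\,dt+M_0\,dJ+dN .$$

*(ii) If $\Lambda_a(C)<0$ and $\varepsilon>0$ is small, then $\big|U-\log|y-x|\big|\lesssim\log(1/\varepsilon)$ and*
$$dU(X,Y)\ge c_0\,dt-M_0\,dJ+dN$$
*on every interval that contains no contact with $q\le2\varepsilon$. The constant $c_0>0$ is independent of $\varepsilon$, whereas $U,M_0,r_0,\eta$ may depend on it.*

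**Proof:** We first choose a smooth even $\pi$-periodic function $f$ and a number $\beta\neq0$.

In case (i), let $f=-\frac12\log(\cos^2+\varepsilon^2\sin^2)$ and $\beta=-\varepsilon^2/2$.

In case (ii), let $f=g_\varepsilon+\beta\sin^2$ with $\beta>0$. Here $g_\varepsilon$ is smooth and even, equals $g$ where $|\cos|\ge\varepsilon$, and satisfies $0\le g_\varepsilon\le\min\{g,1+\log(1/\varepsilon)\}$.

Put
$$k(x)=\kappa(x)+\rho(x)^{-1}\int f(\alpha(x)-\alpha(y))H(x,y)\,dy,\qquad b=-\frac{\int_{\partial D}k\rho}{\int_D\rho+\int_{\partial D}\rho}.$$
In case (i) we fix $\varepsilon$ so that $b<0$, using monotone convergence. In case (ii) we fix $\beta$ so small that $b$ has a positive lower bound independent of $\varepsilon$.

By the choice of $b$, the Neumann problem $\mathcal Lh=b$, $\partial_nh=k+b$ has a solution with mean zero. It is bounded independently of $\varepsilon$, because $k$ is. Define
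$$W(x,z)=\log|z|-\int f(\arg z-\alpha(y))P(x,y)\,dy+h(x),$$
$$U(x,y)=W(x,y-x)+\gamma(x)\,(d(y)-d(x)),$$
where $\gamma$ is a smooth extension of $(1+\beta)\kappa+b/2$.

The function $W$ is smooth on $C\times(\mathbb R^2\setminus\{0\})$ and $\mathcal L_xW=b$. By (5), $n\cdot\nabla_xW(x,\tau(x))=\kappa+b$ on $\partial D$.

At a boundary point write $r=|z|$, and let $\psi$ be the angle between $z$ and $\tau$. Direct differentiation gives
$$n\cdot\nabla_zW=-2\beta\,j(\psi)\,\frac{z\cdot n}{r^2}.\tag{8}$$
In case (i), $j=(\cos^2+\varepsilon^2\sin^2)^{-1}$. In case (ii), $j=\cos^2$ and (8) holds for $|\cos\psi|\ge\varepsilon$. Differentiating the identity $n\cdot\nabla_zW(x,\tau(x))=0$ along the boundary yields
$$n\cdot(\tau\cdot\nabla_x)\nabla_zW(x,\tau)=(1+2\beta)\kappa.\tag{9}$$

We now check the sign of the reflection terms in case (ii). Take a sequence of contact configurations with $r\to0$ and $q>2\varepsilon$, along which $x$ and $z/r$ converge.

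If $x\in\partial D$, then
$$n(x)\cdot\nabla_xU=n\cdot\nabla_xW-n\cdot\nabla_zW-\gamma+O(r).$$
By (3), $z\cdot n\ge\frac12\kappa(z\cdot\tau)^2-O(r^3)$. If the limit of $z/r$ is not tangent, (8) shows that the expression tends to $+\infty$. Otherwise its lower limit is at least $\kappa+b+\beta\kappa-\gamma=b/2$.

If $y\in\partial D$, we expand about $y$:
$$n(y)\cdot\nabla_yU=n\cdot\nabla_zW(y,z)-n\cdot(z\cdot\nabla_x)\nabla_zW(y,z)+\gamma+O(r).$$
Now $-z\cdot n\ge\frac12\kappa(z\cdot\tau)^2-O(r^3)$. Again the limit is $+\infty$ for a non-tangent direction. For a tangent direction, (8) and (9) give a lower limit of at least $\beta\kappa-(1+2\beta)\kappa+\gamma=b/2$.

Thus both reflection terms are positive when $r_0$ is small. In case (i), $\beta$ and $b$ are negative, and the same computation shows that both terms are negative at every contact.

It remains to apply Itô's formula in the variables $(x,z)$. Only $x$ is driven by the noise. The drift equals $b$ up to an error of at most
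$$M_0(r_0+\eta)+M_0\,|A^0(Y)-A^0(X)|/|Z|,$$
and the coefficient of $dB$ is bounded. This proves both assertions. $\square$

At a contact with small $q$, the constraint can shorten $Z$ by a large factor. We must show that these losses are rare and integrable.

Put $\ell=\max\{d(X),d(Y)\}$ and $Q=\max\{q,\ell/\ell_0\}$, with $Q=\ell/\ell_0$ when $\ell\ge\ell_0$. An *episode* $[\theta,\theta']$ begins at the first time before $T\wedge T_0$, and after the preceding episode if there is one, at which $Q\le1/4$. It ends when $Q=1/2$, or at $T\wedge T_0$. Its *size* is
$$\Xi=\theta'-\theta+\log\frac{\sup_{[\theta,\theta']}|Z|}{\inf_{[\theta,\theta']}|Z|}.$$

**Lemma 3.3:** *Let Assumptions 1–3 hold, with $\eta$ and $r_0$ small. The following estimates have constants independent of $\eta$, $r_0$ and $\varepsilon$.*

*(i) Every episode satisfies $\mathbb E_\theta\Xi\lesssim\log(1/|Z_\theta|)$.*

*(ii) If $Q_\theta=1/4$, then $\mathbb E_\theta\Xi^2\lesssim1$. If also $r_0\le\varepsilon$, the conditional probability that the episode contains a contact with $q\le2\varepsilon$ is $\lesssim\exp(-c\sqrt{\log(1/\varepsilon)})$.*

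*(iii) The expected number of episodes begun by a stopping time $\zeta$ is $\lesssim1+\mathbb E\zeta$.*

**Proof:** *Step 1: pathwise estimates.* While $Q\le1/2$ we have $|d(Y)-d(X)|\ge|Z|/2$. Hence $|Z|\le2\ell$, and the same point, called the *inner point*, remains farther from the boundary. It is not reflected, so $\ell$ is a Brownian motion with bounded drift. Moreover
$$d|Z|\le-\tfrac12(dL^X+dL^Y)+|Z|\,dJ .$$

Suppose that $Q\le1/2$ on $[s,t]$ and that $J_t-J_s\le\omega\le1$. Suppose also that $\tau(X)$ and $\tau(Y)$ stay within $\omega$ of a unit vector $\tau_0$. Then $L^X+L^Y$ increases by at most $8|Z_s|$, and
$$|Z_t|\le e^\omega|Z_s|,\qquad|(Z_t-Z_s)\cdot\tau_0|\le11\,\omega|Z_s|.\tag{10}$$

Since $|Z|\ge\ell$ at a contact, throughout an episode we also have
$$e^{-(J_t-J_\theta)}\min\Big\{|Z_\theta|,\min_{[\theta,t]}\ell\Big\}\le|Z_t|\le e^{J_t-J_\theta}|Z_\theta|.\tag{11}$$
The duration of an episode has exponential tails, because $\ell$ stays in $(0,\ell_0/2]$. By (6) and Khasminskii's lemma, so does $J_{\theta'}-J_\theta$.

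*Step 2: safe configurations.* Let $\lambda$ and $\delta$ be small. Suppose that at a stopping time $\zeta$ in an episode
$$\ell_\zeta\le\delta\lambda,\qquad q_\zeta\ge100\,\omega(X_\zeta,\lambda).\tag{12}$$
Outside an event of conditional probability $\lesssim\delta^{1/4}$, the following hold:

- the episode ends within time $\delta^{3/2}\lambda^2$, by the reflection principle applied to $\ell$;
- until then the inner point moves by at most $\delta^{1/2}\lambda$, by Doob's inequality;
- until then $J$ increases by at most $\omega(X_\zeta,\lambda)$, by (7) and Markov's inequality.

In that case (10) applies with $\omega=\omega(X_\zeta,\lambda)$ and $\tau_0=\tau(X_\zeta)$. It gives
$$q_t\ge q_\zeta/4,\qquad|Z_t|\ge q_\zeta|Z_\zeta|/2\qquad(\zeta\le t\le\theta').\tag{13}$$

*Step 3: reaching a safe configuration.* We claim that there are $\ell_1,c_1>0$ with the following property. Start at a stopping time in an episode with $\ell=\lambda\le\ell_1$, and let $\delta\le1/4$. With conditional probability at least $c_1$, either the episode ends before $\ell$ reaches $\delta\lambda$, or (12) holds when it first does.

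Let $p$ be the boundary point nearest to the inner point. For a large constant $K$ put $\Omega=\lambda(|\kappa(p)|+K\lambda)$. We take $\ell_1$ small in terms of $K$.

By admissibility and Taylor's formula, the tangent direction varies by $\gtrsim K\Omega$ on the arc of half-length $K\lambda$ about $p$. Thus, for every unit vector $e$, this arc contains a point $p'$ with
$$|e\cdot\tau(p')|\ge cK\Omega .$$
On $\mathbb B(p',20\lambda)$ we have $|\tau-\tau(p')|\le M\Omega$ and $\omega(\cdot,\lambda)\le M\Omega$. Here $c$ and $M$ do not depend on $K$.

Prescribe three straight moves for the inner point, each of duration $\lambda^2$. The first goes to $p+10\lambda n(p)$. At its end, choose $p'$ for the current direction $e=Z/|Z|$. The second goes to $p'+10\lambda n(p')$, and the third to $p'-\lambda n(p')$.

By scaling and the Markov property, the noise follows these moves to within $\lambda/10$ with probability at least $c(K)>0$. Stop when it leaves this tube or when the episode ends. By (7), the probability that $J$ increases by $\Omega$ before then is $\lesssim K\eta$. This is at most $c(K)/2$ for small $\eta$.

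Consider the remaining event. The episode ends before the third move is complete, since the inner point cannot reach the boundary. If $\ell$ reaches $\delta\lambda$, it does so during the third move. The second move contains no contact, because $|Z|<6\lambda$, so it changes $Z$ by a relative amount of at most $2\Omega$.

Applying (10) to the third move, with $\tau_0=\tau(p')$, gives $q\ge(cK/3-M)\Omega$ throughout that move. For $K$ large this implies (12), and the claim follows.

*Step 4: proof of (i) and (ii).* Let $m$ be a large integer, let $\lambda_0\le\min\{\ell_\theta,\ell_1\}$, and put $\lambda_i=2^{-im}\lambda_0$. Apply Step 3 with $\delta=2^{-m}$ at the first visits of $\ell$ to $\lambda_0,\dots,\lambda_{m-1}$. The outcome of each trial is known when the next begins. Apply Step 2 after the first success.

With probability at least $1-Me^{-cm}$, we then have $\ell\ge\lambda_m$ either throughout the episode, or up to a time after which (13) holds with $q_\zeta\ge100\lambda_m^2$. By (11), on this event
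$$\inf_{[\theta,\theta']}|Z|\ge e^{-(J_{\theta'}-J_\theta)}\lambda_m^3|Z_\theta|.\tag{14}$$
If $r_0<\lambda_m$, every contact in the episode also has $q\ge\lambda_m^2$ on this event.

Taking $\lambda_0=\min\{\ell_\theta,\ell_1\}$ and using $\ell_\theta\ge|Z_\theta|/2$ proves (i).

Now let $Q_\theta=1/4$ and put $\lambda_0=2^{-m}\ell_1$. If $\ell_\theta\ge\lambda_0$, the preceding argument applies. Otherwise $q_\theta=1/4$, and Step 2 with $\zeta=\theta$, $\lambda=\ell_1$ and $\delta=2^{-m}$ gives the same conclusions. Hence the conditional probability that $\Xi>s$ is $\lesssim e^{-c\sqrt s}$. Choosing the largest $m$ with $\lambda_m^2>2\varepsilon$ completes the proof of (ii).

*Step 5: proof of (iii).* Between two episodes, consider the last passage of $Q$ from $1/2$ to $1/4$. Either $\ell$ decreases by at least $\ell_0/4$, or $q$ decreases by at least $1/4$. By (10) with $\omega=1/100$, one of the points must move a fixed distance, or $J$ must increase by $1/100$.

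By (6), for small $\eta$ and a fixed small $t_1$, the gap exceeds $t_1$ with conditional probability at least $1/2$. Summing over the gaps gives (iii). $\square$

**Theorem 3.4:** *Let $C$ be admissible and $a\in\mathbb R^2$. There is $\eta>0$ such that the following hold for every maximal monotone $A$ with $\operatorname{dom}A=\mathbb R^2$.*

*(i) If $\Lambda_a(C)>0$ and Assumption 2 holds, then $(A,C)$ is exponentially stable.*

*(ii) If $\Lambda_a(C)<0$ and Assumptions 2 and 3 hold, then $(A,C)$ is exponentially unstable.*

**Proof:** (i) Use Lemma 3.2(i). By (6) and Khasminskii's lemma there is $M_1$ such that, for all small $\eta$, with probability at least $1/2$,
$$M_0J_t+N_t\le M_1+c_0t/2\qquad\text{for all }t<T\wedge T_0 .$$
Hence there is $r_1>0$, independent of $\eta$, such that on this event a pair starting with $|Z|\le r_1$ never reaches distance $r_0$ and converges exponentially.

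For $A=0$, every pair comes within any prescribed distance almost surely [9, Lemma 3.1]. By Girsanov's theorem, the same holds with positive probability for $A\equiv a$. Solutions for $A$ and for $a$ are compared by (4) with an additional term $\eta\,dt$.

Gronwall's inequality and compactness of $C\times C$ therefore give $t_2,c>0$ such that, for small $\eta$, every pair reaches $|Z|\le r_1$ by time $t_2$ with probability at least $c$. Repeating these trials proves (i).

(ii) Take $U$ from Lemma 3.2(ii), with $r_0\le\min\{\varepsilon,\ell_0/4\}$, and write $U_t=U(X_t,Y_t)$. Every contact before $T\wedge T_0$ with $q\le2\varepsilon$ lies in an episode. Call such an episode *bad*.

From its first such contact to its end, bound the increment of $U$ directly by $\Xi+M\log(1/\varepsilon)$. Use Lemma 3.2 at all other times. For $t\le T$ and $t<T_0$ this gives
$$U_t\ge U_0+c_0t-M_0J_t+\widetilde N_t-M\sum_{\text{bad episodes begun by }t}\big(\Xi+\log(1/\varepsilon)\big),\tag{15}$$
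where $\widetilde N$ is a martingale with $d\langle\widetilde N\rangle\le M_0\,dt$. The right side is almost surely bounded below on bounded time intervals. Thus $Z$ does not vanish before $T$.

Every episode, except possibly one beginning at time $0$, has $Q_\theta=1/4$. By Lemma 3.3(ii) and the Cauchy–Schwarz inequality, its conditional expected contribution to the sum is
$$\lesssim\log(1/\varepsilon)\exp\big(-c\sqrt{\log(1/\varepsilon)}\big),$$
which tends to zero with $\varepsilon$. An episode beginning at time $0$ is controlled by Lemma 3.3(i).

Take expectations in (15) at time $T\wedge t$, and use Lemma 3.3(iii) and (6). Choosing first $\varepsilon$, and then $r_0$ and $\eta$, we obtain
$$\tfrac12c_0\,\mathbb E[T\wedge t]\le M\big(1+\big|\log|x-y|\big|\big).$$
Letting $t\to\infty$ proves (ii). $\square$

**Corollary 3.5:** *Let $C$ be admissible with at most one hole, and let $A$ be maximal monotone with full domain. Then $(sA,C)$ is exponentially stable for all small $s\ge0$. Equivalently, sufficiently strong noise stabilizes the process.*

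**Proof:** We have $\int_{\partial D}\kappa\ge0$, so $\Lambda_0(C)>0$. Apply Theorem 3.4(i) with $a=0$. $\square$

The case $s=0$ is the theorem of Burdzy, Chen and Jones [9].

## 4. Destabilization by maximal monotone operators

In this section $a=e_2=(0,1)$, $\rho=e^{-x_2}$ and $\Lambda=\Lambda_{e_2}$. The parameter $\sigma>0$ is small, and constants do not depend on it unless indicated. For measures on $\mathbb R/\pi\mathbb Z$ write
$$g(\mu,\nu)=\iint g(\alpha-\alpha')\,d\mu\,d\nu,\qquad\Gamma(\mu,\nu)=2g(\mu,\nu)-g(\mu,\mu)-g(\nu,\nu).$$
We build a channel with $\Lambda\lesssim\sigma^3$, and then a hole that lowers $\Lambda$ by at least $c\sigma^{8/3}/\log(1/\sigma)$.

Fix a smooth $\varphi:\mathbb R\to[1/4,3/4]$ with $\varphi'(0)\ne0$ and $\varphi=1/2$ outside $(-1,1)$. Fix a smooth even $\Theta\ge0$ that vanishes on $[-1,1]$ and equals $|t|-2$ for $|t|\ge3$. The channel $h_-(x_1)<x_2<h_+(x_1)$ has the walls
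$$h_-(t)=-\log(1+\varphi(\sigma t))+\Theta(\sigma^3t),\qquad h_+(t)=-\log\varphi(\sigma t)+\Theta(\sigma^3t).$$
Its weighted width $e^{-h_-}-e^{-h_+}$ equals $1$ in the central part. Far away, the walls are parallel rising lines.

Close the channel at $x_1=\pm R$ by smooth caps whose shapes do not depend on $R$ and whose curvature is positive except at their endpoints. Call the resulting set $C_R=\overline{D_R}$. It contains $\mathbb B(0,1/5)$. Let $\mu_R$ be the image under $\alpha$ of the measure $P_{D_R}(0,y)\,dy$.

**Lemma 4.1:** *We have $\limsup_{R\to\infty}\Lambda(C_R)\lesssim\sigma^3$. Moreover, $\mu_R$ converges weakly to a probability measure $\mu$ supported in $[-M\sigma,M\sigma]$, with variance $\gtrsim\sigma^2$.*

**Proof:** Let $x_R$ be an interior point in a fixed position relative to a cap. Up to translation, the geometry near the cap does not depend on $R$. For $x$ on the cap, local boundary estimates and Harnack's inequality give
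$$H(x,y)\le M_\sigma\rho(x_R)\begin{cases}|x-y|^{-2},&|x-y|\le1,\\ P(x_R,y),&|x-y|>1,\end{cases}$$
and $P(x_R,y)\le M_\sigma$.

Of two boundary points with perpendicular tangents, at least one lies on a part of a cap where the curvature is bounded below. The logarithmic singularities of $g$ are therefore integrable. It follows that all terms of $\Lambda(C_R)$ involving a cap are at most $M_\sigma\rho(x_R)$, which tends to zero.

On both walls, the slope is the value of
$$u(x)=-\sigma\varphi'(\sigma x_1)e^{x_2}+\sigma^3\Theta'(\sigma^3x_1).$$
Hence, for $x,y$ on the walls,
$$g(\alpha(x)-\alpha(y))\le\tfrac12(1+M\sigma^2)(u(x)-u(y))^2 .$$
By (5), these pairs contribute at most $(1+M\sigma^2)\int\rho|\nabla u|^2=I+O(\sigma^3)$, where
$$I=\sigma^2\int\varphi'(\sigma t)^2\,(e^{h_+}-e^{h_-})\,dt=O(\sigma).$$
After an integration by parts, the curvature term of the walls tends to
$$\int\big(e^{-h_-}h_-'\arctan h_-'-e^{-h_+}h_+'\arctan h_+'\big)\,dt=-I+O(\sigma^3).$$
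The leading terms cancel, which proves the first assertion.

The diffusion generated by $\mathcal L$ leaves the infinite channel almost surely, so $\mu_R$ converges. All slopes of the walls are $O(\sigma)$. Over $|x_1|\le1$, each wall has exit probability bounded below, and the slopes of the two walls differ by $\gtrsim\sigma$. This gives the bound on the variance. $\square$

We next describe the holes. Let $\nu$ be a probability measure on $\mathbb R/\pi\mathbb Z$ with smooth positive density. Define the increasing function $\alpha(t)$ by $t=\pi\nu([0,\alpha])$, extended by $\alpha(t+\pi)=\alpha(t)+\pi$. Let $\Psi$ be the odd primitive, on $|\xi|>1$, of the Schwarz–Christoffel expression
$$\Psi'(\xi)=e^{i\theta_0}\exp\Big(\frac1\pi\int_0^\pi\log(1-e^{2it}\xi^{-2})\,d\alpha(t)\Big).$$
Then $|\Psi'|\le2$ and $\Psi(\xi)=e^{i\theta_0}\xi+O(1)$, uniformly in $\nu$.

By Poisson's formula, the tangent of the closed curve $\Psi(e^{it})$ turns at the rate $\alpha'(t)$. Thus $\Psi$ maps conformally onto the exterior of a smooth convex body $\mathcal K_\nu$ with non-vanishing curvature. We choose $\theta_0$ so that the tangent direction is $\alpha(t)$. The harmonic measure from infinity, $\hat\nu=dt/2\pi$, then has image $\nu$ under $\alpha$.

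Let $H^0$ be the kernel of the Laplacian outside $\mathcal K_\nu$. In the variable $t$ it equals $1/(4\pi\sin^2\frac{t-t'}2)$. Summing over antipodal points gives
$$E(\nu):=\iint g\,H^0=\frac2\pi\int_0^\pi\!\!\int_0^\pi\frac{g(\alpha(t)-\alpha(t'))}{\sin^2(t-t')}\,dt\,dt'.\tag{16}$$

**Lemma 4.2:** *For the measure $\mu$ of Lemma 4.1, there is a measure $\nu$ as above with*
$$E(\nu)\le2\pi+M\sigma^3\log(1/\sigma),\qquad\Gamma(\mu,\nu)\le-c\sigma^{8/3},\qquad g(\mu,\nu)\lesssim1 .$$

**Proof:** Measure angles from the mean of $\mu$. Fix $S$ so that $\mu$ is supported in $[-S\sigma/2,S\sigma/2]$, and fix a non-zero smooth $V\ge0$ supported in $[S,S+1]$. Put $\delta=\sigma^{1/3}$ and define $v$ by
$$v(\alpha)=\delta\sigma V(\alpha/\sigma)\quad(|\alpha|\le\pi/4),\qquad v(\alpha+\pi/2)=-v(\alpha).$$
For a number $0<b\le\sigma$ to be chosen, let
$$\nu_0(d\alpha)=\frac{b\,d\alpha}{\pi(\sin^2\alpha+b^2\cos^2\alpha)}.$$
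This measure corresponds to a thin ellipse. Let $\nu$ be its pull-back under the diffeomorphism $\vartheta(\alpha)=\alpha+v(\alpha)$.

*Estimate of $E(\nu)$.* We have $\tan t=b^{-1}\tan\vartheta$, and this substitution preserves the measure $dt\,dt'/\sin^2(t-t')$. Passing to the variable $\alpha$ in (16) gives
$$E(\nu)=-\frac2\pi\int_0^\pi g(s)F''(s)\,ds,\qquad F(s)=\int_0^\pi\log\big|\sin(\vartheta(\alpha+s)-\vartheta(\alpha))\big|\,d\alpha .$$
Write $u=v(\alpha+s)-v(\alpha)$, which has mean zero in $\alpha$. Taylor expansion gives
$$F(s)=\pi\log|\sin s|-\frac{\int u^2\,d\alpha}{2\sin^2s}+\mathcal R(s).$$
The first term contributes $2\int_0^\pi g(s)\sin^{-2}s\,ds=2\pi$ to $E(\nu)$.

The second term contributes nothing. Indeed, $v$ contains only the modes $e^{2im\alpha}$ with $m$ odd, so $\int u^2d\alpha$ is a rapidly convergent combination of the functions $\sin^2ms$ with $m$ odd. We have
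$$\frac{\sin^2ms}{\sin^2s}=\sum_{|k|<m}(m-|k|)e^{2iks},\qquad g(s)=\log2+\sum_{k\ge1}\frac{(-1)^k}k\cos2ks .$$
Consequently
$$\int_0^\pi g(s)\Big(\frac{\sin^2ms}{\sin^2s}\Big)''ds=4\pi\sum_{k=1}^{m-1}(-1)^{k+1}k(m-k).$$
For odd $m$, the terms with indices $k$ and $m-k$ cancel.

The remainder is $\mathcal R(s)=\int r(s,u)\,d\alpha$, where
$$r(s,u)=\log\frac{\sin(s+u)}{\sin s}-u\cot s+\frac{u^2}{2\sin^2s}.$$
It is $\pi$-periodic, so we take $|s|\le\pi/2$. The function $u$ vanishes outside a set of $\alpha$ of length $\lesssim\sigma$, and
$$|u|\lesssim\delta\min\{\sigma,|s|\},\qquad|\partial_su|\lesssim\delta,\qquad|\partial_s^2u|\lesssim\delta/\sigma .$$
For $i+j\le2$, the partial derivatives of $r$ satisfy $|\partial_s^i\partial_u^jr|\lesssim|u|^{3-j}|s|^{-3-i}$. The chain rule gives
$$|\mathcal R''(s)|\lesssim\delta^3\sigma\min\{\sigma,|s|\}\,|s|^{-3}.$$
Therefore $\int g|\mathcal R''|\lesssim\delta^3\sigma^2\log(1/\sigma)$, which proves the bound on $E(\nu)$.

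*Estimate of $\Gamma$.* Under $\nu_0$, the variable $\tan\alpha$ has the Cauchy law of scale $b$. Poisson's formula in the half-plane gives
$$(g*\nu_0)(\alpha)=\log(1+b)-\tfrac12\log(\cos^2\alpha+b^2\sin^2\alpha),$$
$$g(\nu_0,\nu_0)=2\log(1+b)-\log(1+b^2).$$
Since $\mu$ is centred and $g(s)=s^2/2+O(s^4)$, it follows that
$$\Gamma(\mu,\nu_0)\le b^2+2\int g\,d\mu-g(\mu,\mu)\le b^2+M\sigma^4.\tag{17}$$

Write $\nu=\nu_0+G'\,d\alpha$, where $G(\alpha)=\int_\alpha^{\alpha+v(\alpha)}d\nu_0$. Then
$$\Gamma(\mu,\nu)=\Gamma(\mu,\nu_0)-2\int G\Phi\,d\alpha-g(G',G'),\qquad\Phi=(g*\mu-g*\nu_0)'.\tag{18}$$
The function $G$ is supported in $I_1=[S\sigma,(S+1)\sigma]$ and $I_2=I_1+\pi/2$.

On $I_1$ we have $|G|+\sigma|G'|\lesssim b\delta/\sigma$. Because $\mu$ is centred, we also have $\Phi=O(\sigma^3)$ there.

On $I_2$ we have $|G'|\lesssim b\delta$. Since the density of $\nu_0$ is at least $b/\pi$,
$$G(\alpha+\pi/2)\le-\pi^{-1}b\delta\sigma V(\alpha/\sigma)\qquad(\alpha\in I_1).$$
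For the same $\alpha$,
$$\Phi(\alpha+\pi/2)\le\cot\alpha-\int\cot(\alpha-\alpha')\,\mu(d\alpha')\le-c/\sigma .$$
The last inequality holds because $\cot''\gtrsim\sigma^{-3}$ on the relevant interval and $\mu$ is centred with variance $\gtrsim\sigma^2$. Altogether, $-2\int G\Phi\le-c_2b\delta\sigma$ for some $c_2>0$.

The bounds on $G'$ give $|g(G',G')|\lesssim b^2\delta^2\log(1/\sigma)$, which is less than $b^2$ for small $\sigma$. By (17) and (18),
$$\Gamma(\mu,\nu)\le2b^2-c_2b\delta\sigma+M\sigma^4 .$$
Choosing $b=c_2\delta\sigma/4$ gives $\Gamma(\mu,\nu)\le-c\sigma^{8/3}$. The formula for $g*\nu_0$ and the bounds on $G'$ also give $g(\mu,\nu)\lesssim1$. $\square$

**Lemma 4.3:** *Let $D=D_R\setminus\varepsilon\mathcal K_\nu$, with $\varepsilon$ small, and put $\varepsilon_1=\varepsilon^{1/3}$. There is a number $\mathfrak c$ with $1/\log(1/\varepsilon)\lesssim\mathfrak c\le1$ such that*
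$$\begin{aligned}\Lambda(\overline D)\le{}&\Lambda(C_R)+E(\nu)-2\pi+M\varepsilon_1\big(1+E(\nu)+g(\mu_R,\nu)\big)\\&+\mathfrak c\,\big[2g(\mu_R,\nu)-(1-M\varepsilon_1)g(\mu_R,\mu_R)-g(\nu,\nu)\big].\end{aligned}$$
*The constants are independent of $\sigma$, $R$ and $\nu$.*

**Proof:** Let $\Sigma$ be the boundary of the hole and let $\hat\mu=P_{D_R}(0,y)\,dy$. We identify kernels with the measures they define. Put
$$\mathfrak c=\iint_{\Sigma\times\partial D_R}H_D .$$
By (5), this is the weighted capacity of the hole in $D_R$. In the coordinate $x=\varepsilon\Psi(\xi)$, a fixed proportion of the rays meet a wall before $|\xi|=M/\varepsilon$. The Cauchy–Schwarz inequality along these rays gives $\mathfrak c\gtrsim1/\log(1/\varepsilon)$.

Let $\mathcal A$ be the image of the annulus $1<|\xi|<2R_1$, where $R_1=\varepsilon^{-1/2}$. We first show that every $u\ge0$ with $\mathcal Lu=0$ in $\mathcal A$ and $u=0$ on $\Sigma$ satisfies
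$$\rho\,\partial_nu\,dx=(1+O(\varepsilon_1))\Big(\int_\Sigma\rho\,\partial_nu\Big)\hat\nu(dx)\quad\text{on }\Sigma.\tag{19}$$

In the coordinate $\xi$ we have $|\Delta u|\le2\varepsilon|\nabla u|$. Let $\bar u$ be the mean of $u$ on $|\xi|=R_1$. Harnack's inequality, the maximum principle and gradient estimates give $|\Delta u|\lesssim\varepsilon\bar u/|\xi|$ for $|\xi|\le R_1$.

On this smaller annulus, compare $u$ with the harmonic function $u_0$ that has the same boundary values. The barrier
$$M\varepsilon\bar u\Big((R_1-1)\frac{\log|\xi|}{\log R_1}-(|\xi|-1)\Big)$$
shows that their radial derivatives on $|\xi|=1$ differ by $O(\varepsilon R_1\bar u)$. By Fourier expansion, the derivative of $u_0$ is $\bar u/\log R_1+O(\bar u/R_1)$. Since $\rho=1+O(\varepsilon)$ on $\Sigma$, this proves (19).

Next, Harnack's inequality gives $P_{D_R}(x,y)=(1+O(\varepsilon))P_{D_R}(0,y)$ for $x\in\Sigma$. The capacitary potential of the hole is the Green potential in $D_R$ of a positive measure of mass $\mathfrak c$ on $\Sigma$. Hence
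$$\int_\Sigma H_D(x,y)\,dx=(1+O(\varepsilon))\,\mathfrak c\,P_{D_R}(0,y)\qquad(y\in\partial D_R).$$
Applying (19) to $P_D(\cdot,y)$, we obtain
$$H_D=(1+O(\varepsilon_1))\,\mathfrak c\,\hat\nu\otimes\hat\mu\quad\text{on }\Sigma\times\partial D_R.\tag{20}$$
Comparing the boundary values of the two Poisson kernels gives, for $y,y'\in\partial D_R$,
$$H_{D_R}(y,y')-H_D(y,y')=\int_\Sigma H_D(y,x)P_{D_R}(x,y')\,dx .$$
Therefore
$$H_D=H_{D_R}-(1+O(\varepsilon))\,\mathfrak c\,\hat\mu\otimes\hat\mu\quad\text{on }\partial D_R\times\partial D_R.\tag{21}$$

Let $\mathfrak c_{\mathcal A}$ and $\mathfrak c^0_{\mathcal A}$ be the weighted and unweighted capacities of $\mathcal A$. Their ratio is $1+O(\varepsilon^{1/2})$, and $\mathfrak c\le\mathfrak c_{\mathcal A}\le1$.

For $y\in\Sigma$, apply (19) to $P_D(\cdot,y)-P_{\mathcal A}(\cdot,y)$. The symmetric kernel $H_D-H_{\mathcal A}$ has mass $\mathfrak c_{\mathcal A}-\mathfrak c$ on $\Sigma\times\Sigma$, so
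$$H_D=H_{\mathcal A}+(1+O(\varepsilon_1))(\mathfrak c_{\mathcal A}-\mathfrak c)\,\hat\nu\otimes\hat\nu .$$
The same argument for the Laplacian outside the hole gives
$$H^0=H^0_{\mathcal A}+(1+O(\varepsilon_1))\,\mathfrak c^0_{\mathcal A}\,\hat\nu\otimes\hat\nu .$$
If $u\ge0$ and $\mathcal Lu=0$, then $\sqrt\rho\,u$ is subharmonic. Thus $H_{\mathcal A}\le(1+M\varepsilon)H^0_{\mathcal A}$ on $\Sigma\times\Sigma$, and
$$H_D\le(1+M\varepsilon_1)H^0-\mathfrak c\,\hat\nu\otimes\hat\nu\quad\text{on }\Sigma\times\Sigma.\tag{22}$$

Finally, $\int_\Sigma\kappa\rho=-2\pi+O(\varepsilon)$ because the hole is convex. Integrating $g\ge0$ against (20)–(22) proves the lemma. $\square$

**Theorem 4.4:** *There is an admissible set $C_*$, with exactly one hole, such that $\Lambda_{e_2}(C_*)<0$.*

**Proof:** Take $\nu$ from Lemma 4.2 and $\varepsilon=\sigma^9$ in Lemma 4.3. As $R\to\infty$, we have $g(\mu_R,\nu)\to g(\mu,\nu)$ and $\liminf g(\mu_R,\mu_R)\ge g(\mu,\mu)$. For large $R$, the three lemmas therefore give
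$$\Lambda(\overline D)\le M\sigma^3\log(1/\sigma)-\frac{c\,\sigma^{8/3}}{\log(1/\sigma)}.$$
This is negative for small $\sigma$. Fix such a set.

All its points of zero curvature have nearly horizontal tangents. Hence the zeros of $\cos(\alpha(x)-\alpha(y))$ on $\partial D\times\partial D$ are non-degenerate. Under small smooth perturbations of the boundary, the logarithmic singularities in $\Lambda$ are therefore uniformly integrable. The kernels $H$ converge off the diagonal and satisfy $H\lesssim|x-y|^{-2}$ uniformly. So $\Lambda$ stays negative.

By transversality, an arbitrarily small perturbation makes all zeros of $\kappa$ simple. $\square$

We can now prove the main result. A *similar copy* of a set is its image under a map $x\mapsto x_*+sOx$, where $s>0$ and $O$ is a rotation.

**Theorem 4.5:** *Let $A$ be a maximal monotone operator with $\operatorname{dom}A=\mathbb R^2$.*

*(i) If $A\equiv0$, then $(A,C)$ is exponentially stable for every admissible $C$ with at most one hole.*

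*(ii) If $A\not\equiv0$, then $(A,C)$ is exponentially unstable for some similar copy $C$ of $C_*$. On this set, the distance between two solutions of (2) with distinct initial points almost surely fails to tend to zero. It does not tend to zero in probability either.*

**Proof:** Assertion (i) is due to [9] and is contained in Corollary 3.5. We prove (ii).

The change of variables $x=x_*+sO\tilde x$, $t=s^2\tilde t$ transforms (2) into the same equation with the operator
$$\widetilde A(\tilde x)=sO^{T}A(x_*+sO\tilde x).$$
Call $\widetilde A$ a *rescaling* of $A$. By Theorems 3.4 and 4.4, it suffices to find a rescaling that satisfies Assumptions 2 and 3 for $C_*$ and $a=e_2$.

Let $m(x)=\max\{|p|:p\in A(x)\}$ and fix a large integer $k$. Start at a point where $m>0$. Whenever $\mathbb B(x,k/m(x))$ contains a point at which $m$ exceeds $2m(x)$, move to that point. The steps have summable lengths and $m$ is locally bounded, so the procedure stops at some $x_k$.

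The rescaling
$$A_k(x)=m(x_k)^{-1}A\big(x_k+x/m(x_k)\big)$$
is bounded by $2$ on $\mathbb B(0,k)$, and $A_k(0)$ contains a unit vector. By Lemma 2.1, $|DA_k|(\mathbb B(0,k/2))\lesssim k$, and all values of $A_k$ have norm at least $1/2$ on a sector of half-angle $\pi/3$.

Inside $\mathbb B(0,k/2)$, this sector contains $\gtrsim k$ disjoint discs of radius $2\sqrt k$. One of them has $|DA_k|$-mass $\lesssim1$. On the concentric disc of radius $\sqrt k$, the oscillation of $A_k$ is then $\lesssim k^{-1/2}$.

After a further translation, rotation and dilation by a factor in $[1/2,2]$, we obtain rescalings $\widetilde A_k$ that converge to $e_2$ locally uniformly. By Lemma 2.1, $|D\widetilde A_k|\to0$ on bounded sets. The weak-type maximal inequality and Lemma 2.1 show that, in any bounded region, the set of points $p$ with
$$\sup_{0<s\le1}s^{-1}\operatorname{osc}(\widetilde A_k;\mathbb B(p,s))>\eta$$
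has measure tending to zero.

The curvature of $C_*$ has finitely many zeros. For large $k$, a translation of length at most $1$ places all of them outside this set. Assumptions 2 and 3 then hold, so the process is exponentially unstable. The remaining assertions follow from Proposition 2.2. $\square$

**Example 4.6:** For the constant force $A\equiv e_2$, no rescaling is needed. The sweeping process (1) with $C(t)=C_*-\sqrt2B(t)$ is exponentially unstable. It becomes exponentially stable when the force is removed.

Theorem 4.5(ii) also applies to the strongly monotone gradient $A(x)=x$, to the multivalued operator $\partial|\cdot|$, and to the rotation $(x_1,x_2)\mapsto(x_2,-x_1)$ used in the introduction of [2].

**Remark 1:** The copy of $C_*$ in Theorem 4.5 has to depend on $A$ and on the intensity of the noise. By Corollary 3.5, every fixed copy becomes stable when the noise is strong enough.

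## 5. Conclusion

For Brownian motion of an admissible planar set, we have given a stability criterion for sweeping processes whose maximal monotone operator is suitably close to a constant. We have used it to show that every non-zero operator with full domain destabilizes some similar copy of one fixed set with one hole. Monotonicity of the operator and stability of the unperturbed process therefore do not imply stability of the combined system.

The criterion does not cover the case $\Lambda_a(C)=0$. It remains open whether $C_*$ can be chosen simply connected, and which operators with a proper domain can cause instability.
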